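# Which Forecasts Admit Online Omniprediction for Proper Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor issues one forecast that competes with the best of several base forecasters under many losses at once. For the class of proper losses, error $\tilde O(T^{-1/2})$ over $T$ rounds is attainable for any vector of quantiles, but not for the probabilities of three classes. We explain this contrast by classifying smooth elicitable summaries of a distribution. The deciding quantity is an integer, the *rank*, which counts the Bayes risks that can be read off the forecast.

Consider all bounded proper losses with Lipschitz constant $m$. In rank at most one, the error is $T^{-1/2}$ times a polylogarithm of $mT$, whatever the dimension of the forecast. In rank $k\ge2$, the minimax error is $(m^{(k-1)/2}/T)^{1/k}$ up to logarithms. The classification requires a regularity condition that holds on a dense open set of forecasts and cannot be dropped. As an application, quantiles can be published together with a mean or with one expected shortfall at the square-root rate, but not with both.

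## 1 Introduction

A probabilistic forecast is usually published as a finite summary. Epidemic forecasters report quantiles, banks report value-at-risk and expected shortfall, and regression models report a mean and a variance. A user whose best action depends only on the summary evaluates it, implicitly, by a proper loss for that summary. Different users have different losses and may prefer different forecasters.

Omniprediction [GKR+22] asks for one forecast that satisfies all of these users. For binary outcomes, this costs little more than learning under a single loss [OKK25]. For multiclass outcomes, the rates deteriorate with the number of classes [HTY26]. Rivkin, Okoroafor and Kim [ROK26] show that this is unavoidable, and that omniprediction for all bounded proper losses is impossible with three classes.

Kim, Gibbs, Mahoney and Tibshirani [KGMT26] found that the choice of summary can remove the difficulty. For $N$ quantiles on a grid of size $m$ and $B$ base forecasters, they obtain error $O(\sqrt{\log(mNB)/T})$. Their argument relies on an explicit decomposition of proper quantile losses into elementary ones, and they ask how far tractable omniprediction extends. Dimension cannot be the answer, since twenty quantiles are easy and two probabilities are hard. Neither can elicitability, which is the answer to the analogous question for multicalibration of continuous scalar properties [NR23].

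We answer this question for smooth elicitable summaries under a regularity condition. The *Bayes risk* of a proper loss is its expected value under a correct forecast. Means, variances and expected shortfalls are all Bayes risks. The *rank* of a summary is the number of independent Bayes risks that it determines, allowing differences and a common denominator. Our main theorem gives the following dichotomy.

> A regular summary admits omniprediction at the square-root rate, with polylogarithmic dependence on the resolution, if and only if it nowhere reveals two Bayes risks.

Above this threshold, the rank determines the minimax exponents in both the horizon and the resolution.

A general summary comes with no formula for its proper losses, so the upper bound cannot start from a mixture representation. We work instead with the differential equations that properness imposes, and never solve them. The equations force the sharp features of a loss to be of two kinds. Features of the first kind behave like functions of one variable. Features of the second kind are convex functions of revealed Bayes risks. Only the second kind is expensive to learn.

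Section 2 sets up the problem. Section 3 states the classification and gives the algorithm. Section 4 computes the rank of common summaries, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem statement

Let $\mathcal Y$ be a compact metric space. Let $\mathcal P$ be a convex, weakly dense set of distributions on $\mathcal Y$, such as the smooth positive densities on $[0,1]$. We write $\ell(r,P)=\mathbb E_{Y\sim P}\,\ell(r,Y)$. Smooth means $C^\infty$.

**Definition 1 (Smooth summary).** A map $\Gamma$ from $\mathcal P$ onto an open set $R\subset\mathbb R^N$ is a *smooth summary* if there is a continuous reference loss $\ell_0:R\times\mathcal Y\to\mathbb R$ with the following properties, where $V_P=\nabla\ell_0(\cdot,P)$.

- **(S1)** Each $\ell_0(\cdot,P)$ is smooth. Its only critical point is $\Gamma(P)$, and its Hessian $H_P$ there is positive definite.
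- **(S2)** For each $r$, the origin is interior to $\{V_P(r):P\in\mathcal P\}$.
- **(S3)** On each closed ball in $R$, the size of $V_P$ and its variation along line segments are bounded uniformly in $P$.

Only expected losses need to be smooth, so the pinball loss is allowed.

A summary can behave differently on different parts of $\mathcal P$, so we allow localization. A *submodel* is a nonempty convex set $\mathcal M\subset\mathcal P$ such that, for $P\in\mathcal M$ and $P'\in\mathcal P$, we have $(1-\alpha)P+\alpha P'\in\mathcal M$ for all small $\alpha>0$. The main example is $\mathcal M=\mathcal P$. The set $R_{\mathcal M}=\Gamma(\mathcal M)$ is open (Appendix A.1).

**Definition 2 (Proper loss).** A continuous $\ell:R_{\mathcal M}\times\mathcal Y\to\mathbb R$ is *proper on $\mathcal M$* if $\Gamma(P)$ minimizes $\ell(\cdot,P)$ for every $P\in\mathcal M$. For $m\ge3$, let $\mathcal L_m$ be the class of all such losses that are bounded by $1$ in absolute value and $m$-Lipschitz in $r$.

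The resolution $m$ corresponds to the grid size in [KGMT26]. On their grid, each of their losses agrees with an $O(m)$-Lipschitz one. Some limit on resolution is necessary even for binary outcomes [LLR26].

A *task* is a triple $(\mathcal M,K,\mathcal Q)$, where $K\subset R_{\mathcal M}$ is compact and connected, and $\mathcal Q\subset\mathcal M$ is nonempty and convex with $\Gamma(\mathcal Q)\subset K$. Round $t$ proceeds as follows.

1. An adaptive adversary reveals base forecasts $f_1(t),\dots,f_B(t)\in K$.
2. The learner chooses a distribution $\pi_t$ on $K$.
3. The adversary chooses a distribution in the weak closure $\bar{\mathcal Q}$. The outcome $Y_t$ is drawn from it and revealed.

Writing $\ell(\pi,y)=\mathbb E_{r\sim\pi}\ell(r,y)$, the minimax omniprediction error is

$$
\mathcal E(T,m,B)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sup_{\ell\in\mathcal L_m,\ b\in[B]}\frac1T\sum_{t=1}^T\big[\ell(\pi_t,Y_t)-\ell(f_b(t),Y_t)\big].
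$$

Constants $c,C>0$ may depend on the summary and the task. They never depend on $T$, $m$, $B$ or an accuracy parameter.

### 2.2 Existing characterizations of proper losses

Osband's principle [Osb85] states that the gradient of a smooth expected proper loss is $V_P$ multiplied by a matrix field that does not depend on $P$. Fissler and Ziegel [FZ16] observe that symmetry of second derivatives constrains this field. They solve the constraints for several summaries, including vectors of quantiles and value-at-risk with expected shortfall. For single quantiles and expectiles, the solutions are mixtures of elementary losses [EGJK16]. Frongillo and Kash [FK21] construct losses that elicit a property together with its Bayes risk.

We start from the same symmetry constraint. In suitable coordinates it becomes equation (3) below, which also defines entropy pairs for systems of conservation laws [FL71].

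## 3 Main theoretical results

### 3.1 Rank and regularity

A *contrast* on $\mathcal M$ is a difference $a$ of two bounded proper losses that are Lipschitz in $r$, uniformly in $y$. Its Bayes risk is $a^*(P)=a(\Gamma(P),P)$. A loss that ignores the forecast is proper, so expectations of continuous functions are included.

**Definition 3 (Rank).** The summary *reveals $k$ risks at $r\in R_{\mathcal M}$ on $\mathcal M$* if there are contrasts $a_0,\dots,a_k$ and a smooth, bounded, Lipschitz map $\phi:R_{\mathcal M}\to\mathbb R^k$, with $D\phi(r)$ surjective, such that

$$
a_0^*(P)>0\quad\text{and}\quad \frac{a_i^*(P)}{a_0^*(P)}=\phi_i(\Gamma(P))\qquad\text{for all }P\in\mathcal M,\ i\in[k].
$$

The *rank* of $r$ is the largest such $k$ over all submodels.

The rank can be bounded by linear algebra. A *characteristic subspace* at $r$ is a maximal nonzero subspace on which the linear maps $\{H_P:\Gamma(P)=r\}$ are scalar multiples of one another. There may be none.

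To define regularity we need coordinates. A *chart centered at $r$* is an affine family $P_x\in\mathcal P$, indexed by a ball about $0\in\mathbb R^N$, such that $r(x)=\Gamma(P_x)$ is a diffeomorphism onto its image and $r(0)=r$. Every forecast is the center of a chart. We identify $x$ with $r(x)$. Then $V_{P_z}(x)=J(x)(z-x)$ for an invertible matrix $J(x)$, and we set

$$
W_P=J^{-1}V_P,\qquad A_P=-D_xW_P .
$$

The characteristic subspaces at $x$ are the joint eigenspaces of $\{A_P(x):P\in\mathcal P\}$. These facts are verified in Appendix A.1.

**Definition 4 (Regular forecast).** A forecast $r$ is *regular* if, in some chart centered at $r$, every characteristic subspace $E$ at $r$ with $\dim E\ge2$ satisfies the following two conditions near $0$.

- **(R1)** It extends to a smooth field $E(x)$ of characteristic subspaces. Write $\lambda_P(x)$ for the eigenvalue of $A_P(x)$ on $E(x)$.
- **(R2)** For $P\in\mathcal P$ and smooth vector fields $Z$, define the operators
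$$L_{P,Z}\,g=\big((A_P-\lambda_PI)Z\big)\cdot\nabla g-(Z\cdot\nabla\lambda_P)\,g .$$
Let $\mathfrak L_E$ be the span, with smooth coefficients, of these operators and their iterated commutators. As $X\cdot\nabla+\nu$ ranges over $\mathfrak L_E$, the spaces $\{(X(x),\nu(x))\}$ and $\{X(x)\}$ have dimensions independent of $x$.

**Proposition 1.** For every smooth summary, the regular forecasts form a dense open subset of $R$. The rank of $r$ is at most the largest dimension of a characteristic subspace at $r$. In particular, if no characteristic subspace at $r$ has dimension two or more, then $r$ is regular and has rank at most one.

### 3.2 Minimax rates

For $k\ge1$, define

$$
\varepsilon_k(T,m)=\min\Big\{1,\ \big(m^{(k-1)/2}/T\big)^{1/\max(k,2)}\Big\}.
$$

Thus $\varepsilon_1=T^{-1/2}$ and $\varepsilon_2=\min\{1,m^{1/4}T^{-1/2}\}$.

**Theorem 1.** Let $\Gamma$ be a smooth summary, let $(\mathcal M,K,\mathcal Q)$ be a task, and let $k\ge1$.

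**(a)** If every forecast in $K$ is regular and has rank at most $k$, then
$$
\mathcal E(T,m,B)\le C\sqrt{\frac{\log B}{T}}+C\log^{5/2}(mT)\,\varepsilon_k(T,m).
$$

**(b)** Suppose that $\Gamma$ reveals $k$ risks at $r$ on $\mathcal M$, and that $\mathcal Q$ contains a chart centered at $r$. If $k=1$, suppose also that $m\ge\sqrt T$. Then, for all $B\ge2$,
$$
\mathcal E(T,m,B)\ge c\,\varepsilon_k(T,m).
$$

**Corollary 1 (Dichotomy).** If every forecast is regular, the following are equivalent.

1. Every task has $\mathcal E(T,m,B)\le C\big(\sqrt{\log B}+\log^{5/2}(mT)\big)/\sqrt T$.
2. Every task has $\mathcal E(T,T^2,2)\to0$ as $T\to\infty$.
3. Every forecast has rank at most one.

Moreover, around any regular forecast of rank $k\ge2$ there is a task with $\mathcal E(T,m,2)=\tilde\Theta(\varepsilon_k(T,m))$.

With two base forecasters, a small fixed error is therefore reached after $\mathrm{polylog}(m)$ rounds in rank at most one. In higher rank, some task needs at least of order $\sqrt m$ rounds.

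### 3.3 Discretization

The main step is to replace $\mathcal L_m$ by a small finite class. Regret depends only on differences between forecasts, so we use the pseudometric

$$
d(\ell,\ell')=\sup_{r,r'\in K,\ y\in\mathcal Y}\big|(\ell-\ell')(r,y)-(\ell-\ell')(r',y)\big|.
$$

**Theorem 2.** Under the hypotheses of Theorem 1(a), for every $0<\gamma\le1/2$ there is a $\gamma$-net $\mathcal N\subset\mathcal L_m$ for $d$ with
$$
\log|\mathcal N|\le C\,m^{(k-1)/2}\,\gamma^{-\max(k,2)}\log^3(m/\gamma).
$$

For comparison, bounded $m$-Lipschitz functions of $N$ variables have entropy of order $(m/\gamma)^N$. In Theorem 2, the dimension $N$ does not appear in any exponent.

### 3.4 Algorithm

As in [KGMT26], we use the two-player scheme of [LNPR22]. We replace its single instance of Hedge by a tree of instances, following the chaining method of [CGGG17].

> **Algorithm 1: Omniprediction for a smooth summary**
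>
> **Input:** nets $\mathcal N_j\subset\mathcal L_m$ at scales $2^{-j}$, for $j=1,\dots,j_*$.
>
> **Initialize:** Give the root one child for each $b\in[B]$. Below each child, place a tree whose level $j$ is $\mathcal N_j$. For $j\ge2$, attach each loss to a nearest loss on level $j-1$. Delete branches that do not reach level $j_*$. Each internal node runs Hedge over its children.
>
> **For** $t=1,\dots,T$:
>
> 1. Give leaf $(\ell,b)$ the product $w_t(\ell,b)$ of the Hedge weights on its path, and predict
> $$\pi_t\in\arg\min_\pi\max_{P\in\bar{\mathcal Q}}\sum_{\ell,b}w_t(\ell,b)\big[\ell(\pi,P)-\ell(f_b(t),P)\big].$$
> 2. Give that leaf the gain $\ell(\pi_t,Y_t)-\ell(f_b(t),Y_t)$. Give each internal node the weighted average of its children's gains, and update every instance of Hedge.

Algorithm 1 attains the bound in Theorem 1(a).

### 3.5 Comparison with multiclass omniprediction

For class probabilities, every concave function is a Bayes risk, so the loss class is explicit. That case is closely related to [ROK26], and we do not regard it as the contribution of this paper. In particular, their Lemma 3.11 covers smoothed gradients of concave functions at essentially the order of our Lemma 4. Our lower bound pairs two losses whose sum is fixed, a device that [LLR26] use for binary outcomes.

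The new content of Theorem 1 is that a hidden copy of the multiclass problem is the *only* obstruction for a regular summary. The copy can be formed by nonlinear functionals, such as two expected shortfalls. Its dimension determines the rate, and the other coordinates of the forecast contribute only constants and logarithms.

## 4 Examples

Let $\mathcal P$ be the smooth positive densities on $[0,1]$, and let $\rho_\tau$ be the pinball loss. Let $q(P)$ be the vector of quantiles at levels $0<\tau_1<\dots<\tau_n<1$, where $n=0$ is allowed. Append $k$ statistics

$$
s_j(P)=a_j(q(P),P),\qquad a_j(q,y)=b_j(y)+\sum_ic_{ji}\,\rho_{\tau_i}(y-q_i),
$$

where the $b_j$ are polynomials and no nontrivial linear combination of the $a_j$ is constant. Examples are moments, trimmed means, expected interval scores and expected shortfall, for which $a=y+\rho_\tau(y-q)/(1-\tau)$.

Fix $M>1$ and let $\mathcal Q$ consist of the densities in $\mathcal P$ with values in $[1/M,M]$.

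**Proposition 2.** The summary $\Gamma=(q,s)$ is smooth and everywhere regular. There are compact connected sets $K$ with $\Gamma(\mathcal Q)\subset K\subset R$. For each of them and each fixed $B\ge2$, the task $(\mathcal P,K,\mathcal Q)$ has
$$
\mathcal E=\tilde O(T^{-1/2})\ \text{ if }k\le1,\qquad \mathcal E=\tilde\Theta\big(\varepsilon_k(T,m)\big)\ \text{ if }k\ge2 .
$$
Vectors of expectiles at distinct levels, and the spatial median in any dimension $N\ge2$, are smooth, regular and of rank at most one.

Here the lower bounds use losses that are proper on all of $\mathcal P$.

| Published summary | Rank | Error, up to logarithms |
|---|---|---|
| Quantiles; expectiles; spatial median | $\le1$ | at most $T^{-1/2}$ |
| Quantiles with the mean, or with one expected shortfall | $1$ | at most $T^{-1/2}$ |
| Quantiles with both the mean and an expected shortfall | $2$ | $\varepsilon_2(T,m)$ |
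| First two moments (equivalently, mean and variance) | $2$ | $\varepsilon_2(T,m)$ |
| Value-at-risk and expected shortfall at $k\ge2$ levels | $k$ | $\varepsilon_k(T,m)$ |

## 5 Limitations and future work

Regularity cannot be removed from Theorem 1(a).

**Proposition 3.** There is a smooth summary of rank at most one everywhere, and a task for it, with $\mathcal E(T,3,2)\ge c\,T^{-2/5}$.

We do not know whether such an example can be real analytic.

Our result also leaves several quantitative questions open.

- The true summary must stay in a compact subset of $R$. For two or more quantiles, this excludes point masses.
- The constants depend on the task, and Algorithm 1 is not computationally efficient. For quantiles alone, [KGMT26] allow arbitrary grid-valued outcomes, have logarithmic dependence on $N$, and run in linear time. Theorem 1 says which summaries can hope for such guarantees, but does not supply them.
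- For a general summary, the hard task may require a submodel.
- In rank at most one, rates faster than $T^{-1/2}$ can occur [LLR26], and we have not classified them.

## A Proofs of theoretical results

We shrink charts whenever convenient. Derivatives are taken in chart coordinates, and vector fields are identified with the corresponding differential operators.

### A.1 Proper losses in a chart

**Existence of charts.** Let $P\in\mathcal M$ and $r=\Gamma(P)$. By (S2), there are $P^0,\dots,P^N$ such that the $V_{P^i}(r)$ are the vertices of a simplex with barycenter $0$. After mixing each with $P$ using a common weight, we may assume that they lie in $\mathcal M$. Put
$$P_x=\frac1{N+1}\sum_{i=0}^NP^i+\sum_{i=1}^Nx_i(P^i-P^0).$$
Both partial derivatives of $(x,r')\mapsto V_{P_x}(r')$ are invertible at $(0,r)$. By (S1) and the implicit function theorem, this is a chart contained in $\mathcal M$. In particular, $R_{\mathcal M}$ is open.

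**The matrices $A_P$.** In any chart, $W_{P_z}(x)=z-x$. Differentiating $V_{P_x}(r(x))=0$ gives $J=-H_{P_x}Dr$. Hence

$$
\nabla\ell_0(\cdot,P)=-\mathsf H\,W_P,\qquad \mathsf H(x)=Dr^\top H_{P_x}Dr\succ0. \tag{1}
$$

If $\Gamma(P)=x$, the Hessian of $\ell_0(\cdot,P)$ at $x$ is therefore $\mathsf HA_P$. For arbitrary $P\in\mathcal P$ and small $\alpha>0$, define

$$
P'=\alpha P+(1-\alpha)P_z,\qquad z=x-\tfrac{\alpha}{1-\alpha}W_P(x). \tag{2}
$$

Then $\Gamma(P')=x$ and $A_{P'}=\alpha A_P+(1-\alpha)I$. It follows that all the $A_P(x)$ are self-adjoint for the inner product $\mathsf H(x)$, and that their joint eigenspaces are the characteristic subspaces.

If the chart lies in $\mathcal M$, then so does $P'$ for small $\alpha$. To see this, apply the definition of a submodel at the vertices of a simplex surrounding $x$, and use convexity.

The *potential* of a loss or contrast $\ell$ is $g(x)=\ell(x,P_x)$.

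**Lemma 1.** Fix a chart with forecasts in $R_{\mathcal M}$. Let $\ell$ be a bounded Lipschitz proper loss on $\mathcal M$, with potential $g$.

**(a)** The function $g$ is concave, and $\ell(x,P_z)=g(x)+\nabla g(x)\cdot(z-x)$. If $\ell\in\mathcal L_m$, then $|g|,|\nabla g|\le C$ and $\nabla g$ is $Cm$-Lipschitz.

**(b)** For $P\in\mathcal P$, the function $\psi_P=\ell(\cdot,P)-W_P\cdot\nabla g$ satisfies
$$
\nabla\psi_P=A_P^\top\nabla g,\qquad\text{and hence}\qquad A_P^\top D^2g=D^2g\,A_P\ \text{ a.e.} \tag{3}
$$

**(c)** Let $O\subset R$ be a small Euclidean ball about the center. Every contrast $a$ with potential $g$ satisfies $|a(r,y)-a(r',y)|\le C\sup_O|\nabla g|$ for $r,r'\in O$ and $y\in\mathcal Y$.

*Proof.* Write $\ell(x,P_z)=g(x)+u(x)\cdot(z-x)$. The coordinates of $u$ are fixed linear combinations of finitely many functions $\ell(\cdot,P_z)$. This gives the bounds in (a) once we know that $u=\nabla g$.

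Suppose first that the chart lies in $\mathcal M$. Properness gives $g(z)\le g(x)+u(x)\cdot(z-x)$. So $g$ is concave with continuous supergradient $u$, and $u=\nabla g$. The function $\ell(\cdot,P')$, with $P'$ from (2), is minimized at $x$. Wherever $u$ and $\ell(\cdot,P)$ are differentiable, the first-order condition gives
$$
\nabla\ell(\cdot,P)=D^2g\,W_P. \tag{4}
$$
By (1), it follows that $\nabla\ell(\cdot,P)=S\,\nabla\ell_0(\cdot,P)$ a.e., for a matrix field $S$ that is independent of $P$ and has nonnegative eigenvalues.

This last statement is invariant under changes of coordinates, and charts in $\mathcal M$ cover $R_{\mathcal M}$. It therefore holds in an arbitrary chart. Taking $P=P_z$ there gives
$$\nabla g-u+Du^\top(z-x)=-S\mathsf H(z-x).$$
Hence $u=\nabla g$ and $D^2g=-S\mathsf H$. This matrix is symmetric and $D^2g\,\mathsf H^{-1}$ has nonpositive eigenvalues, so $D^2g\preceq0$. Thus (a) and (4) hold in every chart.

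The product rule turns (4) into the first identity in (3). The second follows from the symmetry of $D^2\psi_P$ and of the Hessians of the coordinates of $W_P$.

For (c), write $a(\cdot,P)=W_P\cdot\nabla g+\psi_P$ and integrate $d\psi_P=-\nabla g\cdot dW_P$ along the segment from $r$ to $r'$. By (S3), this gives the bound uniformly in $P\in\mathcal P$. Weak density extends it to point masses. ∎

**A local splitting.** Let $E$ be a characteristic subspace at $0$, with eigenvalues $\lambda_P(0)$. Choose finitely many distributions $P^j$ such that
$$\Xi(x)=\sum_j\big(A_{P^j}(x)-\lambda_{P^j}(0)I\big)^2$$
has kernel $E$ at $x=0$. The spectral subspace of $\Xi(x)$ for the eigenvalues near zero is a smooth extension $\hat E(x)$ of $E$. By (3), the matrix $\mathsf H^{-1}D^2g$ commutes with every $A_P$. It therefore commutes with $\Xi$ and preserves $\hat E$. Consequently, almost everywhere,

$$
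Z^\top D^2g\,X=0\quad\text{if }Z\in\hat E(x)\text{ and }X\text{ is }\mathsf H\text{-orthogonal to }\hat E(x). \tag{5}
$$

### A.2 Proof of Proposition 1

For $x$ near $0$, every characteristic subspace at $x$ lies in some $\hat E(x)$. Indeed, take unit joint eigenvectors at points $x_n\to0$. A subsequence converges to a joint eigenvector at $0$, which lies in some $E$. Along this subsequence, the vectors are eigenvectors of $\Xi(x_n)$ with eigenvalues tending to zero, so they eventually lie in $\hat E(x_n)$. Finally, a subspace contained in a finite union of subspaces is contained in one of them.

It follows that the regular set is open. It also follows that $\sum_E\binom{\dim E}2$ is upper semicontinuous in $x$. This function is integer valued, so it is locally constant on a dense open set. At such points each $\hat E(x)$ of dimension at least two must itself be characteristic, which is (R1). The dimensions in (R2) are lower semicontinuous, so they are locally constant on a further dense open set.

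Now suppose that $k$ risks are revealed at $r$ on $\mathcal M$, and take a chart in $\mathcal M$ centered at $r$. Let $g_i$ and $\psi_{i,P}$ be the functions that Lemma 1 associates with $a_i$. Definition 3 says that $\psi_{i,P}(x)=\phi_i(x)\psi_{0,P}(x)$ when $P\in\mathcal M$ and $\Gamma(P)=x$. In particular, $g_i=\phi_ig_0$ and $g_0>0$.

Both sides of the identity are affine in $P$, and $\psi_{i,P_z}=g_i$ for all $z$. By (2), the identity holds for all $P\in\mathcal P$ and all $x$. Differentiating it and using (3) gives
$$g_0\,A_P^\top\nabla\phi_i=\psi_{0,P}\,\nabla\phi_i .$$
Thus the $k$ independent vectors $\mathsf H^{-1}\nabla\phi_i$ lie in a single joint eigenspace. ∎

### A.3 Characteristic subspaces of dimension at least two

**Lemma 2.** Let $r$ be regular, and work in a chart as in Definition 4. Let $E$ be a characteristic subspace with $\dim E\ge2$. The following hold near $0$.

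**(a)** $L_{P,Z}=0$ for every vector field $Z$ in $E$.

**(b)** Either $\mathfrak L_E$ contains the identity operator, or there are coordinates $(\phi,\theta)\in\mathbb R^{k_E}\times\mathbb R^{N-k_E}$ and a smooth $G>0$ such that $\mathfrak L_E$ is spanned by the operators $g\mapsto G\,\partial_{\theta_j}(g/G)$. In the second case, $\nabla\phi_i\in\mathsf HE$.

**(c)** In the second case, $k_E$ is at most the rank of $r$.

*Proof.* (a) We use Boillat's argument [Boi72]. Let $Z,Z'$ be independent fields in $E$. Differentiate $A_PZ'=\lambda_PZ'$ along $Z$, exchange $Z$ and $Z'$, and subtract. The second derivatives of $W_P$ cancel, leaving
$$(A_P-\lambda_PI)[Z,Z']=(Z\lambda_P)Z'-(Z'\lambda_P)Z .$$
The left side is $\mathsf H$-orthogonal to $E$, and the right side lies in $E$. Both therefore vanish, so $Z\lambda_P=0$.

(b) If the two dimensions in (R2) differ, then $\mathfrak L_E$ contains a nonvanishing operator of order zero, and hence the identity.

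Otherwise, each operator in $\mathfrak L_E$ is determined by its vector part. The vector parts form an involutive distribution. By Frobenius' theorem, there are coordinates in which $\mathfrak L_E$ is spanned by operators $\partial_{\theta_j}+\nu_j$. Their commutators have no vector part, so they vanish. The Poincaré lemma then gives $\nu_j=-\partial_{\theta_j}\log G$ for a smooth $G>0$.

The images of the maps $A_P-\lambda_PI$ span the $\mathsf H$-orthogonal complement of $E$. Since $\nabla\phi_i$ annihilates these images, it lies in $\mathsf HE$.

(c) We may assume $k_E\ge1$. For a smooth function $F$, the function $g=G\,F(\phi)$ is annihilated by $\mathfrak L_E$. This means that $A_P^\top\nabla g=\nabla(\lambda_Pg)$. Define $a(x,P)=W_P\cdot\nabla g+\lambda_Pg$. Then
$$
\nabla a(\cdot,P)=D^2g\,W_P=-D^2g\,\mathsf H^{-1}\nabla\ell_0(\cdot,P). \tag{6}
$$
Take $F$ equal to $1$, or to a coordinate function, near $\phi(0)$. Also make $F$ vanish near $\phi(x')$ for some point $x'$ with $\phi(x')\ne\phi(0)$. This gives functions $a_0,\dots,a_{k_E}$, each with $a(x',P)=0$.

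We first show that each $a$ is the expectation of a loss. By (6) and (S3), the functions $a(\cdot,P)$ are Lipschitz uniformly in $P$. Hence $a(x,P)$ is the limit, uniformly in $P$, of $\int\omega\,a(\cdot,P)$, where $\omega$ is a mollifier at $x$ minus a mollifier at $x'$.

Such an $\omega$ is the divergence of a test vector field. Two integrations by parts and (6) rewrite the integral as $\int\omega'\,\ell_0(\cdot,P)$, for a test function $\omega'$ independent of $P$. This is the $P$-expectation of a continuous function of $y$. By weak density, these continuous functions converge uniformly. Their limit $a(x,y)$ is continuous in $y$ and, again by density, uniformly Lipschitz in $x$.

Next consider the submodel
$$\mathcal M'=\Big\{P\in\mathcal P:\ |W_P(0)|<\delta/2,\ \ \sup_{|x|\le\delta}\|A_P(x)-I\|<\delta\Big\},$$
which contains $P_0$. For $P\in\mathcal M'$ and $\delta<1/2$, the map $x\mapsto x+W_P(x)$ is a contraction of the closed $\delta$-ball. So $x^*=\Gamma(P)$ lies in that ball, and $|W_P(x)+x-x^*|\le\delta|x-x^*|$ there.

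Choose $\Lambda>0$ with $\Lambda\mathsf H-D^2g\succ0$ at $0$ for each of our choices of $g$, and then take $\delta$ small. By (1) and (6), the expectations of $\Lambda\ell_0$ and $\Lambda\ell_0+a$ are nondecreasing along rays from $x^*$ within the ball. Both losses are therefore proper on $\mathcal M'$, and $a$ is a contrast.

Finally, $a_0^*(P)=\lambda_P(x^*)G(x^*)>0$ and $a_i^*(P)=\phi_i(x^*)\,a_0^*(P)$. So $k_E$ risks are revealed at $r$. ∎

Call $E$ a *block* if it falls under the second case of (b) with $k_E\ge2$. For each block, fix a small product of balls in the coordinates $(\phi_E,\theta)$. Fix also a smooth probability density $\omega$ compactly supported in the $\theta$-ball. Near $0$, define

$$
F_E(\zeta)=\int (g/G_E)(\zeta,\theta)\,\omega(\theta)\,d\theta,\qquad \tilde g=g-\sum_{\text{blocks }E}G_E\,F_E(\phi_E). \tag{7}
$$

If the rank is at most one, there are no blocks and $\tilde g=g$.

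### A.4 A one-dimensional Sobolev inequality

In $N$ dimensions, bounding a function pointwise normally requires more than $N/2$ derivatives in $L^2$. We show that just over $1/2$ suffices for $\nabla\tilde g$. The mechanism is similar to that of sup-norm bounds for joint quasimodes [Tac19].

We use the following standard facts about the wavefront set $\mathrm{WF}$ and properly supported scalar pseudodifferential operators ([Hör, Chapter 8 and §18.1] and [Tay81, Chapter XI]). We write $\mathrm{WF}'(Q)$ for the essential support of the symbol of $Q$.

- **(W1)** $\mathrm{WF}(Qv)\subset\mathrm{WF}(v)\cap\mathrm{WF}'(Q)$. If the principal symbol of $Q$ is nonzero at $(x,\xi)$, there is an operator $Q^-$ of the opposite order with $(x,\xi)\notin\mathrm{WF}'(I-Q^-Q)$.
- **(W2)** Orders add under composition, and a commutator has order one less than the sum. The set $\mathrm{WF}'$ of either lies in that of each factor. An operator of order one with compactly supported kernel is bounded from $W^{j+1,p}$ to $W^{j,p}$ for $1<p<\infty$.
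- **(W3)** If $\mathrm{WF}(v)$ lies in the union of two disjoint closed conic sets, then on any relatively compact domain $v$ is a sum of two distributions, one with wavefront set in each.
- **(W4)** If no covector in $\mathrm{WF}(v)$ annihilates all the $\partial_{\theta_j}$, then $\int v(\zeta,\theta)\omega(\theta)\,d\theta$ is smooth.

Fix a chart as in Definition 4, with forecasts in $R_{\mathcal M}$. Let $\chi\ge0$ be a smooth cutoff supported in the chart. We take $\chi=1$ on a ball about $0$ containing the closures of the products used in (7).

**Lemma 3.** There is a neighborhood $U'$ of $0$ such that, for every potential $g$ of a contrast and every $0<\epsilon\le1/4$,
$$\sup_{U'}|\nabla\tilde g|\le C\,\epsilon^{-1/2}\,\|\chi g\|_{H^{3/2+\epsilon}}.$$

*Proof.* Let $\mathcal S$ be the closure of the functions $\chi g$ in $H^1(\mathbb R^N)$. On the ball where $\chi=1$, every element of $\mathcal S$ satisfies (3) and (5) in the sense of distributions. Here $\psi_P$ exists because $A_P^\top\nabla g$ remains curl-free. Formula (7) defines $\tilde g$ on a fixed neighborhood $U_1$ of $0$, and $g\mapsto\tilde g$ is bounded from $H^j(\mathbb R^N)$ to $H^j(U_1)$ for $j=1,2$.

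**Step 1: $N-1$ good directions at each frequency.** We claim that each $\xi\ne0$ has the following property. There are a conic neighborhood $\mathcal O$ of $(0,\xi)$, vector fields $X_1,\dots,X_{N-1}$ independent at $0$, and operators $Q_i$ of order zero, such that
$$
\mathrm{WF}\big((X_i-Q_i)\tilde g\big)\cap\mathcal O=\emptyset\qquad\text{for all }g\in\mathcal S. \tag{8}
$$
If $\mathrm{WF}(\tilde g)$ itself always misses $\mathcal O$, any independent fields will do. The term subtracted for a block $E$ has wavefront set in $\mathsf HE$, so it can be ignored unless $\xi\in\mathsf HE$. There are three cases.

*Case 1: $\mathsf H^{-1}\xi$ lies in no characteristic subspace.* Then $A_P^\top\xi$ is not parallel to $\xi$ for some $P$. The entries of the second equation in (3) have principal symbols $(A_P^\top\xi)_i\xi_j-\xi_i(A_P^\top\xi)_j$, up to sign. One of these is nonzero. By (W1), $\mathrm{WF}(g)$ misses a fixed conic neighborhood of $(0,\xi)$.

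*Case 2: $\mathsf H^{-1}\xi$ spans a characteristic line $E$.* Let $Z$ span $\hat E$, and let the $X_i$ span its $\mathsf H$-orthogonal complement. Equation (5) reads $ZX_ig=(D_ZX_i)g$, where $D_ZX_i$ is the directional derivative of the field $X_i$. Since $\xi\cdot Z(0)\ne0$, fact (W1) gives (8) with $Q_i=Z^-\circ(D_ZX_i)$.

*Case 3: $\mathsf H^{-1}\xi\in E$ with $\dim E\ge2$.* Let $E^\circ$ be the conic set of nonzero covectors that annihilate $E(x)$. It is disjoint from $\mathsf HE$. By (3),
$$L_{P,Z}\,g=Z(\psi_P-\lambda_Pg)\qquad\text{for every field }Z.$$
By Lemma 2(a) and (W1), $\mathrm{WF}(\psi_P-\lambda_Pg)\subset E^\circ$. It follows that
$$\mathrm{WF}(Lg)\subset E^\circ\qquad\text{for all }L\in\mathfrak L_E.$$
If $\mathfrak L_E$ contains the identity, this proves (8). If $k_E\le1$, it also proves (8), using $N-1$ of the operators $\partial_{\theta_j}+\nu_j$.

Suppose finally that $E$ is a block. Put $v=g/G$, and let $\mathcal C\subset\mathsf HE$ be the conic set spanned by the $\nabla\phi_i$. Since $\mathrm{WF}(\nabla_\theta v)\subset E^\circ$, fact (W1) gives $\mathrm{WF}(v)\subset\mathcal C\cup E^\circ$. Use (W3) to write $v=v_1+v_2$, with wavefront sets in $\mathcal C$ and $E^\circ$ respectively.

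The distribution $\nabla_\theta v_1=\nabla_\theta v-\nabla_\theta v_2$ has wavefront set in both of these disjoint sets, so it is smooth. Thus $v_1$ is a smooth function plus a distribution independent of $\theta$. In particular, $v_1$ differs from its $\omega$-average by a smooth function. The $\omega$-average of $v_2$ is smooth by (W4). Hence $\mathrm{WF}(v-F_E(\phi))\subset E^\circ$, which proves (8).

**Step 2: derivatives in the good directions are free.** Cover the unit sphere of frequencies by finitely many of the sets $\mathcal O$. Using a partition of unity in frequency and a cutoff in $x$, we can write each $\partial_j\tilde g$ near $0$ as a finite sum of terms $Q\tilde g$. Each $Q$ has order one, has kernel compactly supported in $U_1\times U_1$, and satisfies $\mathrm{WF}'(Q)\subset\mathcal O$ for one of the sets. For such an operator,
$$X_iQ\tilde g=\big([X_i,Q]+QQ_i\big)\tilde g+Q(X_i-Q_i)\tilde g .$$
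The first operator on the right has the same three properties as $Q$. The last term is smooth and compactly supported by (8).

For $I=\{i_1<\dots<i_n\}\subset[N-1]$, write $X_I=X_{i_n}\cdots X_{i_1}$. Induction gives
$$X_IQ\tilde g=Q_I\tilde g+R_Ig,$$
where $Q_I$ has order one and $R_I$ maps $\mathcal S$ into $C_c^\infty$.

The map $R_I$ is continuous into distributions. By the closed graph theorem, it is bounded from $\mathcal S$ to $H^1$. The map $g\mapsto Q_I\tilde g$ is bounded from $H^1$ to $L^2$ and from $H^2$ to $H^1$. Interpolation gives, uniformly in $\epsilon$,
$$
\|X_IQ\tilde g\|_{H^{1/2+\epsilon}}\le C\,\|\chi g\|_{H^{3/2+\epsilon}} \tag{9}
$$
for every potential $g$. Potentials lie in $W^{2,p}$ for all $p$, so (W2) also shows that each $X_IQ\tilde g$ is continuous.

**Step 3: restriction to a hypersurface.** Let $e^{\alpha X}$ denote the flow of $X$, and fix a small $\delta>0$. If $v$ and $Xv$ are continuous, the fundamental theorem of calculus gives
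$$|v(x)|\le C\int_0^\delta\big(|v|+|Xv|\big)(e^{\alpha X}x)\,d\alpha .$$
Apply this with $X_1,\dots,X_{N-1}$ in turn. For $x$ near $0$, we obtain
$$|Q\tilde g(x)|\le C\sum_I\|X_IQ\tilde g\|_{L^2(\Sigma_x)},\qquad \Sigma_x=\big\{e^{\alpha_{N-1}X_{N-1}}\cdots e^{\alpha_1X_1}x:\ \alpha\in[0,\delta]^{N-1}\big\}.$$
The $\Sigma_x$ form a uniformly smooth family of hypersurfaces. They satisfy the trace inequality
$$\|v\|_{L^2(\Sigma_x)}\le C\epsilon^{-1/2}\|v\|_{H^{1/2+\epsilon}}.$$
For a hyperplane, this is Cauchy–Schwarz in the normal frequency, together with $\int(1+\xi_N^2)^{-1/2-\epsilon}d\xi_N\le C/\epsilon$. The general case follows by flattening $\Sigma_x$. Combining it with (9) proves the lemma. ∎

### A.5 Proof of Theorem 2

We first cover the block terms. See Section 3.5 for the related bound in [ROK26].

**Lemma 4.** Let $k\ge2$ and $0<\gamma\le1/2$. Consider the convex functions $F$ on the ball of radius $2$ in $\mathbb R^k$ for which $|F|,|\nabla F|\le1$ and $\nabla F$ is $m$-Lipschitz. They can be partitioned into at most
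$$\exp\big(Cm^{(k-1)/2}\gamma^{-k}\log(m/\gamma)\big)$$
classes, each of diameter at most $C\gamma$ in the $C^1$ norm on the unit ball.

*Proof.* For $|x|\le1$, define the convex set
$$\partial_\eta(x)=\{u:\ F(z)\ge F(x)+u\cdot(z-x)-\eta\ \text{ for all }z\}.$$
Let $\varrho_\eta(x)$ be the largest distance from $\nabla F(x)$ to a point of this set. Three facts follow from the definition.

- $\varrho_{\alpha\eta}\le\alpha\varrho_\eta$ for $\alpha\ge1$, by averaging with the tangent plane at $x$.
- $\varrho_\eta\ge\eta/3$, because $|z-x|\le3$.
- If $\varrho_\eta\ge\gamma$, then $\eta\ge\gamma^2/(2m)$. To see this, test a slope $u=\nabla F(x)+\gamma e\in\partial_\eta(x)$, with $|e|=1$, at $z=x+\gamma e/m$.

Let $\eta(x)$ be the least integer power of two with $\varrho_\eta(x)\ge\gamma$. Then $\gamma^2/(2m)\le\eta(x)\le6\gamma$. Choose a segment $S_x\subset\partial_{\eta(x)}(x)$ of length $\gamma$ starting at $\nabla F(x)$. Associate with $x$ the tube of radius $\sqrt{\eta(x)}$ around $x+S_x$. It has volume at least $c\gamma\,\eta(x)^{(k-1)/2}$ and lies in a fixed ball.

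For each value of $\eta$, select a maximal set of points with $\eta(x)=\eta$ whose tubes are disjoint. The total number selected is at most
$$C\sum_\eta\gamma^{-1}\eta^{-(k-1)/2}\le Cm^{(k-1)/2}\gamma^{-k}.$$
For each selected $x'$ and each endpoint $u'$ of $S_{x'}$, record the affine minorant $z\mapsto F(x')+u'\cdot(z-x')-\eta(x')$.

Now fix any $x$ and put $\eta=\eta(x)$. Its tube meets that of a selected $x'$ with the same $\eta$. So there are $u\in S_x$ and $u'\in S_{x'}$ with $|(x-x')+(u-u')|\le2\sqrt\eta$. This implies $(x-x')\cdot(u-u')\le\eta$. Since $u\in\partial_\eta(x)$,
$$F(x')+u'\cdot(x-x')-\eta\ \ge\ F(x)-(u-u')\cdot(x-x')-2\eta\ \ge\ F(x)-3\eta .$$
The left side is affine in $u'$, so one of the recorded minorants is at least this large at $x$.

Round all coefficients to a lattice of spacing $c\gamma^2/m$, lowering the intercepts so that the functions remain minorants. This loses at most $\gamma^2/(2m)\le\eta$. The largest rounded minorant at $x$ is then within $4\eta\le24\gamma$ of $F(x)$. Its slope lies in $\partial_{4\eta}(x)$, so it is within $\varrho_{4\eta}\le8\varrho_{\eta/2}<8\gamma$ of $\nabla F(x)$.

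Group the functions $F$ by their lists of rounded minorants. Each entry takes $O(\log(m/\gamma))$ bits to describe, which gives the stated count. ∎

*Proof of Theorem 2.* Fix $r\in K$ and a chart as in Lemma 3. Let $g$ be the potential of a loss in $\mathcal L_m$.

**Block terms.** By Lemma 1(a) and the chain rule,
$$|F_E|,\ |\nabla F_E|\le C,\qquad -CmI\preceq D^2F_E\preceq CI .$$
After rescaling, Lemma 4 applies to $C|\zeta|^2-F_E(\zeta)$. By Lemma 2(c), the number of variables is $k_E\le k$.

**The remainder.** Put $w=\nabla(\chi g)$. It is bounded and $Cm$-Lipschitz. Concavity gives
$$\int\chi\,\|D^2g\|\le-\int\chi\,\Delta g=\int\nabla\chi\cdot\nabla g\le C,$$
so $\|Dw\|_{L^1}\le C$. Therefore
$$\|w(\cdot+h)-w\|_{L^2}^2\le C\min(1,|h|)\min(1,m|h|).$$
Take $\epsilon=1/(4\log m)$. The difference formula for Sobolev norms gives
$$\|\chi g\|_{H^{3/2+\epsilon}}^2\le C+C\int_0^1\min(1,mh)\,h^{-1-2\epsilon}\,dh\le C\log m .$$

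Work in the Hilbert space spanned by the functions $\chi g$ under this norm. By Lemma 3, each functional $\chi g\mapsto\partial_j\tilde g(x)$, with $x\in U'$, is represented by a vector of norm at most $\Lambda=C\sqrt{\log m}$. Let $e_1,\dots,e_n$ be these vectors for $x$ in a $(\gamma/m)$-net of $U'$. Then $n\le(Cm/\gamma)^N$.

We use the perceptron covering argument of [Zha02]. Start from $v=0$. While $|\langle\chi g-v,e_i\rangle|>\gamma$ for some $i$, add $\pm\gamma\Lambda^{-2}e_i$ to $v$, with the sign of that inner product. Each step reduces $\|\chi g-v\|^2$ by at least $\gamma^2/\Lambda^2$. The process therefore stops within $C\gamma^{-2}\log^2m$ steps.

Two potentials with the same list of steps have values of $\partial_j\tilde g$ within $2\gamma$ on the net. Since $\nabla\tilde g$ is $Cm$-Lipschitz, these values are within $C\gamma$ throughout $U'$. The logarithm of the number of lists is at most $C\gamma^{-2}\log^3(m/\gamma)$.

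**Combining the covers.** Take the common refinement of these partitions. By (7), two losses in the same class have potentials whose gradients differ by at most $C\gamma$ near $r$. By Lemma 1(c), their difference oscillates by at most $C\gamma$ on a fixed ball about $r$, for every $y$.

Cover $K$ by finitely many such balls and refine again. Since $K$ is connected, any two of its points are joined by a chain of overlapping balls. Each class thus has $d$-diameter at most $C\gamma$. Choose one loss from each class and rescale $\gamma$. ∎

### A.6 Proof of Theorem 1(a)

Let $P\in\bar{\mathcal Q}$, and take $P^{(n)}\in\mathcal Q$ converging weakly to it. Any limit point of $\Gamma(P^{(n)})$ lies in $K$ and minimizes $\ell(\cdot,P)$ for every proper $\ell$. The payoff in Algorithm 1 is continuous and bilinear on compact convex sets. By the minimax theorem, its value is at most zero, and $\pi_t$ can be selected measurably. Hence the expected gain of the root is at most zero in each round.

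Suppose that the gains of $n$ experts lie, in each round, in an interval of length $\delta$. Then tuned Hedge has regret at most $\delta\sqrt{T\log(n)/2}$ [CL06, Theorem 2.2]. At the root we may take $\delta=4$. Among siblings on level $j$, we may take $\delta=8\cdot2^{-j}$, by the triangle inequality for $d$. Summing along the path to a leaf gives
$$\mathcal E\le C\sqrt{\frac{\log B}T}+2^{-j_*}+C\sum_{j=1}^{j_*}2^{-j}\sqrt{\frac{\log|\mathcal N_j|}T}.$$

The theorem is trivial if $\varepsilon_k=1$. Otherwise, let $j_*$ be the least integer with $2^{-j_*}\le\varepsilon_k$, and put $p=\max(k,2)$. By Theorem 2, each summand is at most
$$C\,2^{j(p/2-1)}\varepsilon_k^{p/2}\log^{3/2}(mT)\le C\varepsilon_k\log^{3/2}(mT).$$
There are $O(\log T)$ summands. ∎

### A.7 Proofs of Theorem 1(b) and Corollary 1

**A family of proper losses.** We adapt the construction of [FZ16, FK21]. After subtracting multiples of $a_0$ from the other contrasts, we may assume $\phi(r)=0$. Write $a_i=a_i^+-a_i^-$ with $a_i^\pm$ proper, and put $\ell^+=\sum_i(a_i^++a_i^-)$ and $a=(a_0,\dots,a_k)$. For every constant vector $\mu$ with $\|\mu\|_\infty\le\Lambda$, the loss $\Lambda\ell^+-\mu\cdot a$ is proper.

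For a convex $C^1$ function $F$ on $\mathbb R^k$, set
$$\mu_F=\big(F(\phi)-\phi\cdot\nabla F(\phi),\ \nabla F(\phi)\big),\qquad \ell_F=\Lambda\ell^+-\mu_F\cdot a,$$
where $\Lambda\ge\sup\|\mu_F\|_\infty$. For $P\in\mathcal M$, $r^*=\Gamma(P)$ and any forecast $r'$,
$$
\begin{aligned}
\ell_F(r',P)&\ge\Lambda\ell^+(r^*,P)-\mu_F(r')\cdot a(r^*,P)\\
&=\Lambda\ell^+(r^*,P)-a_0^*(P)\big[F(\phi(r'))+\nabla F(\phi(r'))\cdot(\phi(r^*)-\phi(r'))\big]\\
&\ge\ell_F(r^*,P).
\end{aligned}
$$
The last step uses convexity and $a_0^*>0$. So $\ell_F$ is proper.

**Independent bumps.** Define
$$F_0(\zeta)=\tfrac12|\zeta|^2+\int_0^{\zeta_1}\min\{1,\max(0,m\alpha)\}\,d\alpha .$$
Fix a small $\delta>0$. On the slab $(0,\delta/m)\times(0,\delta)^{k-1}$, we have $D^2F_0\succeq\mathrm{diag}(m,1,\dots,1)$. For $\gamma\le\delta/2$, this slab contains at least $c\,m^{(k-1)/2}\gamma^{-k}$ disjoint open boxes with half-widths $(\gamma/m,\gamma/\sqrt m,\dots,\gamma/\sqrt m)$. Take $n$ of them, with centers $\zeta^1,\dots,\zeta^n$.

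Fix $\beta\in C_c^\infty((-1,1)^k)$ with $\beta(0)=0$, $\|D^2\beta\|\le1$ and $\nabla\beta(0)=c_0e_1$, where $c_0>0$ and $e_1$ is the first coordinate vector. Let $\beta_i$ be $\gamma^2/m$ times the affine rescaling of $\beta$ to box $i$. Then
$$\pm D^2\beta_i\preceq\mathrm{diag}(m,1,\dots,1),\qquad \nabla\beta_i(\zeta^i)=c_0\gamma e_1 .$$
For each $\sigma\in\{\pm1\}^n$, the function $F_\sigma=F_0+\sum_i\sigma_i\beta_i$ is convex. A single constant $\Lambda$ works for all of them, and $\ell_{F_\sigma}/C\in\mathcal L_m$. Moreover,
$$\ell_{F_\sigma}+\ell_{F_{-\sigma}}=2\ell_{F_0}.$$

**The adversary.** Work in the chart contained in $\mathcal Q$. Apply a smooth local right inverse of $\phi$ to $\zeta^i$ and $\zeta^i+\gamma e_1/m$, and call the resulting points $x_i$ and $x_i'$. All bumps vanish near $\phi(x_i')$.

Assume that $n$ divides $T$, and split the rounds into $n$ equal phases. In phase $i$, the two base forecasts are $x_i$ and $x_i'$, and outcomes are drawn independently from $P_{x_i}$.

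Let $v=a_1-\phi_1a_0$. Add the regret to the first forecaster under $\ell_{F_\sigma}$ and the regret to the second under $\ell_{F_{-\sigma}}$. The sum is
$$
\sum_{i}\sum_{t\in\text{phase }i}\Big[2\ell_{F_0}(\pi_t,Y_t)-\ell_{F_0}(x_i,Y_t)-\ell_{F_0}(x_i',Y_t)+c_0\gamma\,\sigma_i\,v(x_i,Y_t)\Big].
$$
The first three terms do not involve $\sigma$. By properness and Lemma 1(a), their expectation is at least $-Cm|x_i-x_i'|^2\ge-C\gamma^2/m$ per round.

The potentials of $a_0$ and $a_1$ satisfy $g_1=\phi_1g_0$. So Lemma 1(a) gives
$$v(x,P_z)=g_0(x)\,\nabla\phi_1(x)\cdot(z-x).$$
In particular, $v(x,Y)$ has mean zero under $P_x$. For $x,z$ near $0$ we have $P_z\le2P_x$, because $P_{2x-z}$ is a distribution. Taking $z-x$ of fixed small length in the direction of $\nabla\phi_1(x)$ gives
$$\mathbb E_{P_x}|v(x,Y)|\ge|v(x,P_z)|/2\ge c .$$
Since $v$ is bounded, a comparison of second and fourth moments shows that its sum over a phase has expected absolute value at least $c\sqrt{T/n}$. Choose $\sigma_i$ to be the sign of that sum. We obtain
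$$\mathcal E\ge c\gamma\sqrt{n/T}-C\gamma^2/m .$$

For $k\ge2$, take $n=T$ and $\gamma=c'\varepsilon_k$. For a small constant $c'$, there are enough boxes and the first term dominates. For $k=1$, take $n=1$ and $\gamma=c'$, and use $m\ge\sqrt T$. ∎

*Proof of Corollary 1.* Theorem 1(a) shows that statement 3 implies statement 1, which implies statement 2.

Suppose that $r$ has rank $k\ge2$, attained on $\mathcal M$. Let $\mathcal Q$ be a small closed ball in a chart in $\mathcal M$ centered at $r$, and let $K=\Gamma(\mathcal Q)$. Since $\varepsilon_k(T,T^2)=1$, Theorem 1(b) contradicts statement 2.

If the ball is small enough, then $K$ lies in the single ball about $r$ used in the proof of Theorem 2. That proof then needs the hypotheses only at $r$, and Appendix A.6 gives the matching upper bound. ∎

### A.8 Proof of Proposition 2

**Quantiles with additional statistics.** The statistics $s_j$ are bounded. For a large constant $\Lambda$, take
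$$\ell_0=\Lambda\sum_i\rho_{\tau_i}(y-q_i)+\sum_j\big(s_j^2/2-s_j\,a_j(q,y)\big).$$
Put $\kappa_i=\Lambda-\sum_js_jc_{ji}>0$. The coordinates of $V_P$ are $\kappa_i\,(P(Y\le q_i)-\tau_i)$ and $s_j-a_j(q,P)$. If $P$ has density $p$, then
$$H_P=\mathrm{diag}\big(\kappa_i\,p(q_i)\big)\oplus I_k .$$
This gives (S1) and (S3).

Fix distinct points $q_i\in(0,1)$. The functionals $\int p$, $\int_0^{q_i}p$, $\int a_j(q,\cdot)\,p$ and $p(q_i)$ are linearly independent. This follows by comparing point masses, jumps, kinks and polynomial parts in turn. They can therefore be varied independently by small smooth perturbations of $p$.

This proves (S2), and the chart construction then shows that $R$ is open. It also shows that the characteristic subspaces are the individual $q_i$-axes and, if $k\ge1$, the space $E$ of $s$-directions.

On $E$ we have $\lambda_P\equiv1$, by (2). So the operators $L_{P,Z}$ are vector fields spanning the $q$-directions, which are involutive. Hence every forecast is regular. The choices $a_0=1$ and $\phi=s$ reveal $k$ risks on $\mathcal P$, and Proposition 1 bounds the rank by $\max(k,1)$.

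The set $\mathcal Q$ contains a chart about the summary of the uniform density. Its image is connected, because $\Gamma$ is continuous along segments.

Suppose that $P^{(l)}\in\mathcal Q$ and $\Gamma(P^{(l)})\to(q,s)$. The upper bound on the densities makes the $q_i$ distinct and interior. The linear equations expressing $\Gamma(P)=(q,s)$ hold for $P^{(l)}$ up to $o(1)$. A uniformly small smooth correction makes them exact, and the lower bound on the densities preserves positivity. Thus the closure of $\Gamma(\mathcal Q)$ is a compact connected subset of $R$, and Theorem 1 applies.

**Expectiles.** Take $\ell_0=\frac12\sum_i|\tau_i-\mathbf 1\{y<r_i\}|(y-r_i)^2$. Then
$$H_P=\mathrm{diag}\big(\tau_i+(1-2\tau_i)P(Y\le r_i)\big).$$
The same independence argument gives (S2), and lets the probabilities $P(Y\le r_i)$ vary independently on a level set. At most one level equals $1/2$, so every characteristic subspace is a line.

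**Spatial median.** Take smooth positive densities on a closed ball, let $R$ be its interior, and let $\ell_0=|r-y|$. With $u=(r-Y)/|r-Y|$, we have
$$V_P=\mathbb E\,u,\qquad H_P=\mathbb E\big[(I-uu^\top)/|r-Y|\big]\succ0 .$$
The values $V_P(r)$ form a dense convex subset of the unit ball, and $u$ has variation at most $\pi$ along a segment. So (S1)–(S3) hold.

Let $e$ be a unit vector. Mix $P$ with a smooth density that is symmetric about $r=\Gamma(P)$ and concentrated near $r\pm\delta e$. The median is unchanged, and the contribution to the Hessian is arbitrarily close to a multiple of $I-ee^\top$. Such a matrix cannot be proportional to $H_P$ on a plane containing $e$. So no characteristic subspace contains a plane, and Proposition 1 applies. ∎

### A.9 Proof of Proposition 3

Let $R=(-1,1)^3$. Place disjoint balls of radii $\varrho_i=c\,i^{-2/5}$, for $i\ge1$, inside $[-1/4,1/4]^3$. This is possible because the balls of radius about $c2^{-j}$ fit in a slab of thickness $O(c2^{-j/2})$. Add further disjoint balls until the union is dense in $R$. Write $x_i$ and $\varrho_i$ for the centers and radii of all the balls.

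On the unit ball, define
$$\beta(x)=c'\,(x_1+x_1^2+2x_2^2+3x_3^2)\,e^{-1/(1-|x|^2)},$$
where subscripts in this formula denote coordinates. Extend $\beta$ by zero, and choose $c'>0$ so that $\|D^2\beta\|\le1/10$. Its Hessian has simple spectrum at $0$, and hence on a dense subset of the ball by analyticity. Put $\beta_i(r)=\varrho_i^2\beta((r-x_i)/\varrho_i)$ and $\Phi=\sum_i\epsilon_i\beta_i$, where $\epsilon_i\in(0,1]$ decays fast enough to make $\Phi$ smooth.

Let $\mathcal P$ be the fully supported distributions of $y=(y',y_0)\in[-1,1]^3\times\{0,1\}$. The reference loss
$$\ell_0=|r|^2/2-r\cdot y'+y_0\Phi(r)$$
defines a smooth summary with $H_P=I+(\mathbb E\,y_0)D^2\Phi$. Its characteristic subspaces are the eigenspaces of $D^2\Phi$, which are lines on a dense set. Revealing two risks is an open condition on $r$. By Proposition 1, the rank is at most one everywhere.

Using the first $T$ of the original balls, define
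$$b_i=\beta_i+\nabla\beta_i\cdot(y'-r)-\tfrac12y_0\,\epsilon_i|\nabla\beta_i|^2,\qquad \ell_\sigma=\ell_0-\sum_{i\le T}\sigma_ib_i .$$
Then $\nabla\ell_\sigma(\cdot,P)=(I+\sum_i\sigma_iD^2\beta_i)V_P$. Both this matrix and $DV_P$ are within $1/10$ of $I$. So $\ell_\sigma(\cdot,P)$ increases along rays from $\Gamma(P)$, and $\ell_\sigma/C\in\mathcal L_3$.

Take $\mathcal M=\mathcal P$, $K=[-3/4,3/4]^3$ and $\mathcal Q=\{P:\mathbb E\,y'\in[-1/2,1/2]^3\}$. In round $i$, let the base forecasts be $x_i$ and $x_i+\varrho_ie_1$. Draw $Y_i$ from a distribution with summary $x_i$ under which the first coordinate of $y'$ has variance at least $1/4$.

Pair $\ell_\sigma$ with $\ell_{-\sigma}$ as in Appendix A.7, and choose $\sigma_i$ to be the sign of $b_i(x_i,Y_i)$. Round $i$ contributes at least $c_1\varrho_i-C_1\varrho_i^2$ in expectation, where $c_1,C_1>0$ do not depend on the radii. For small $c$, averaging over $i\le T$ gives a lower bound of order $T^{-2/5}$. ∎
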